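# Imbalanced Semi-supervised Learning at the Rate of the Better-Labeled Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In imbalanced semi-supervised learning, an unknown mismatch between the labeled and unlabeled class distributions is usually treated as a bias to remove. We show that it is a source of information, and we measure how much. Suppose each class is labeled uniformly at random, at its own unknown rate. For any number of classes, we show that the boundary between two classes can be learned as though both were labeled at the higher of their two rates.

We prove this in two forms, with no model for the features. The first is a class-by-class oracle inequality, valid when the bounds of the classes involved are below a constant. The second is a bi-level wrapper around an arbitrary learner for balanced data. It costs two logarithmic factors in sample size, a factor for unequal class sizes, and a dimension-free additive term. Both results lose a constant factor in the error, so they are informative when the classes overlap little.

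For pairwise separable classes, with small errors and at most a quarter of each class labeled, a lower bound matches within one logarithm. Our general learners take exponential time. Polynomial time is possible in the separable case with a risk minimization oracle. It is impossible for the general wrapper under a standard learning-parity-with-noise assumption.

## 1 Introduction

Semi-supervised learning (SSL) methods such as FixMatch (Sohn et al., 2020) train on their own predictions for unlabeled points. When the labels are long-tailed, those predictions drift toward the head classes. The difficulty grows when the unlabeled set has different and unknown class proportions.

Wang et al. (2023) address this setting with L2AC, a plug-in correction tuned by bi-level learning. Their opening experiment uses a balanced training set whose revealed labels are imbalanced. They compare with two reference models, one trained on the revealed labels and one on all labels. This raises a question that their optimization analysis leaves open: *how much of the gap between these two models can be closed without knowing the unlabeled class distribution?*

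We answer it one pair of classes at a time. Let class $k$ have $n_k$ points, of which $N_k$ are labeled, and let $\rho_k=N_k/n_k$. The quantity that governs the boundary between $j$ and $k$ is the **effective label count**

$$N_{jk}=\min(n_j,n_k)\cdot\max(\rho_j,\rho_k). \tag{1}$$

It equals $\min(N_j,N_k)$ when the labeled and unlabeled class distributions agree. It equals $\max(N_j,N_k)$ when the whole training set is balanced.

For an illustration, take $K$ classes of equal size. Half have $N_{\rm head}$ labels and half have $N_{\rm tail}\le N_{\rm head}$. Each tail class is separated from its own head partner by a rule from a family of VC dimension $d$, and all other pairs by rules of dimension one. If $N_{\rm tail}\ge d+K$ and at most a quarter of each class is labeled, a learner that ignores the unlabeled points can be forced to have balanced error $\Omega(d/N_{\rm tail})$. With the unlabeled points, we obtain error

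$$O\big((d/N_{\rm head}+K/N_{\rm tail})\log n\big),$$

where $n$ is the total number of points. The number of tail labels needed no longer scales with $d$.

For two classes, this effect is familiar from positive-unlabeled learning. With more classes, one cannot isolate the unlabeled points of a given pair. They are mixed with points of other classes, which have unknown sizes and may be much harder to learn. The main work is to keep these other classes from spoiling the pair's rate.

We make three contributions.

1. We bound the error of each class by a sum over its own boundaries, each priced at the higher labeling rate. The bound holds on any data set on which these sums are small (Theorem 3.1).
2. We turn any learner for balanced data into a learner for imbalanced SSL. Its balanced error is controlled by the base learner's size-weighted pairwise errors with about $N_{jk}$ labels per class, up to logarithms and an additive term (Theorem 3.2).
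3. We show that $N_{jk}$ is minimax optimal within a logarithm for separable problems with small errors and labeling rates at most $1/4$ (Theorem 3.3). We also give one positive and one negative result on computation (Section 4.2).

## 2 Related Work

**Class-imbalanced learning** is often limited by the rarest class. For two classes with Lipschitz densities and no unlabeled data, Chatterji et al. (2022) proved that the minimax excess risk depends only on the minority sample size.

**Semi-supervised learning** offers limited worst-case gains when labeled and unlabeled points share a distribution (Ben-David et al., 2008; Göpfert et al., 2019). Our lower bound for matched class distributions agrees with this picture.

**Positive-unlabeled learning** (Denis, 1998) is the closest theory. Liu et al. (2002) learn a realizable binary VC class from $\tilde O(d/\varepsilon)$ positive and unlabeled points. Mansouri and Ben-David (2025) give nearly matching lower bounds, as well as multiplicative agnostic guarantees without the class prior. The two-class separable case of Theorem 3.1 is therefore essentially known. Xu et al. (2017) treat several labeled classes and one unlabeled class. We know of no earlier pair-by-pair guarantee for many classes with arbitrary unknown labeling rates.

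**Imbalanced semi-supervised learning** has produced many methods, including pseudo-label refinement (Kim et al., 2020), balanced auxiliary heads (Lee et al., 2021) and L2AC. Chen et al. (2022) supplement the tail classes with pseudo-labels, an empirical relative of Theorem 3.2. Hu et al. (2022) and Sportisse et al. (2023) model class-dependent labeling rates explicitly. Existing analyses include a two-class Gaussian model (Yang and Xu, 2020) and the training dynamics of logit debiasing (Cheng et al., 2026).

**Borrowed ideas.** Kääriäinen (2005) compares consistent classifiers on unlabeled data. Hopkins et al. (2024) run a learner on all labelings of an unlabeled sample, at a label overhead polynomial in $1/\varepsilon$. We avoid such an overhead through localization in the style of Le Cam (1973) and Birgé (2006), together with the min-wise coupling of Broder (1997). Our selection criterion resembles that of Goldenshluger and Lepski (2011). Tuning a small correction on balanced labels at an upper level follows L2AC.

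## 3 Methodology

### 3.1 Problem setup

A data set consists of arbitrary points $x_1,\dots,x_n$ with hidden labels $y^*:[n]\to[K]$, where $K\ge2$. Class $k$ is the index set $C_k$, of size $n_k$. Independently for each $k$, a uniformly random subset $S_k\subseteq C_k$ of size $N_k\ge1$ is labeled.

The learner sees all the points and the sets $S_k$. It does not know the unlabeled counts $M_k=n_k-N_k$. Write $N_{\min}=\min_kN_k$ and $\gamma_l=\max_kN_k/N_{\min}$. Directly from (1),

$$\min(N_j,N_k)\le N_{jk}\le\max(N_j,N_k).$$

The learner outputs pseudo-labels $\hat y$. Its class errors and balanced error are

$$\mathrm{err}_k=\frac{|\{i\in C_k:\hat y(i)\ne k\}|}{n_k},\qquad \mathrm{err}=\frac1K\sum_k\mathrm{err}_k .$$

**Test error.** Suppose the points of each class are i.i.d. and $M_k\ge N_k$. To classify a fresh point, add it to the unlabeled set, shuffle the data, and read off its pseudo-label. By exchangeability, its error probability on class $k$ is at most $2\,\mathbb E\,\mathrm{err}_k$ for the data set with $M_k+1$ unlabeled points in that class. Our upper bounds therefore transfer to test error.

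**Complexity of a boundary.** A *cost function* is a map $c$ from subsets of $[n]$ to $(0,\infty]$, chosen from the points alone, such that

$$c(A)=c([n]\setminus A),\qquad \sum_Ae^{-c(A)}\le\delta/K .$$

Here $\delta\in(0,1)$ is a confidence parameter. For example, take families $\mathcal F_1,\mathcal F_2,\dots$ of VC dimensions $d_1,d_2,\dots$. By Sauer's lemma we may use

$$c(A)=\min\{d_p\ln(n+1)+\ln(4Kp^2/\delta):\ \mathcal F_p\text{ cuts out }A\text{ or its complement}\}. \tag{2}$$

### 3.2 Learning from plausible completions

A simple region with no labels of class $j$ cannot hold many more than $1/\rho_j$ points of that class. Imposed on a candidate labeling, this test limits how many points the candidate wrongly gives to $j$. Applied to the true labeling, it limits how many points the candidate wrongly takes from $j$. The labels of one class thus control mistakes in both directions.

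A *completion* is a labeling $y$ that agrees with the revealed labels. It has classes $C_k(y)$, sizes $n_k(y)$ and rates $\rho_k(y)=N_k/n_k(y)$. It is *plausible* if

$$\rho_k(y)\,|C_k(y)\cap A|\le2|S_k\cap A|+2c(A)\qquad\text{for all }k\text{ and }A. \tag{3}$$

Let $R\subseteq[K]$ be a set of classes whose rates we propose to rely on. For $k\in R$ and $j\ne k$, let $r_{kj}(y,R)$ equal $\max(\rho_k(y),\rho_j(y))$ if $j\in R$, and $\rho_k(y)$ otherwise. Define

$$b_{kj}(y,R)=\min_A\left\{|C_k(y)\setminus A|+|C_j(y)\cap A|+\frac{|S_k\setminus A|+|S_j\cap A|+c(A)}{r_{kj}(y,R)}\right\}$$

and the *budget* $B_k(y,R)=\sum_{j\ne k}b_{kj}(y,R)$. The pair $(y,R)$ is an *explanation* if $y$ is plausible and $B_k(y,R)\le n_k(y)/12$ for every $k\in R$.

**Algorithm 1.**

1. For each class $k$, choose an explanation $(y^k,R^k)$ with $k\in R^k$ that minimizes $B_k$, if one exists.
2. Class $k$ then claims the set $\hat C_k=C_k(y^k)$, with priority $\hat\rho_k=\rho_k(y^k)$.
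3. Give each point to its claimant of highest priority. Treat ties and unclaimed points arbitrarily.

### 3.3 A bi-level wrapper for any learner

A *base learner* $\mathcal A$ receives the $n$ points and disjoint training sets $T_1,\dots,T_K$, where $T_k$ is labeled $k$. It returns logits $z(i)\in\mathbb R^K$ for every point. It may be supervised or semi-supervised, and it may have been pre-trained on separate data. If it is randomized, we fix its coins.

Assume each $N_k$ is even, and split $S_k$ at random into halves $S_k^1$ and $S_k^2$. Put

$$S^1=\bigcup_kS^1_k,\qquad\kappa=\ln(2nK),\qquad\Lambda=2+\log_2\gamma_l,\qquad L=512\kappa\Lambda .$$

**Lower level.** Fix a guess $\nu\in\Omega=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}^K$ of the class sizes. Rank the classes by $N_k/\nu_k$, breaking ties by index, and write $j\succ k$ if $j$ ranks higher.

For $j\succ k$, the *level* $t_{jk}=t_{kj}$ is the largest power of two not exceeding $\min(\nu_j,\nu_k)N_j/\nu_j$. The pair has weight $u_{jk}=u_{kj}=N_j/(\nu_jt_{jk})$. For a level $t$ and $z\in\mathbb R^K$, let

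$$\ell_t(z,j)=\max\{u_{jk}:\ k\ne j,\ t_{jk}=t,\ z_k\ge z_j\},$$

with $\max\emptyset=0$. Let $\ell_t^+(z,j)$ be the same maximum restricted to $k\prec j$.

Given a labeling $y$ and an ordering $\sigma$ of $[n]$, train $\mathcal A$ on the first $\lfloor4t/L\rfloor$ points of each $C_k(y)$, or on all of them if there are fewer. Call the resulting logits $z^y_{t,\sigma}$. With $\sigma$ uniformly random and $t$ ranging over the distinct levels, define

$$F(y)=\sum_t\mathbb E_\sigma\sum_i\ell_t\big(z^y_{t,\sigma}(i),y(i)\big),\qquad G(y,y')=\sum_t\mathbb E_\sigma\sum_i\ell^+_t\big(z^{y'}_{t,\sigma}(i),y(i)\big),$$

$$V(y)=\sum_t\frac1t\,\mathbb E_\sigma\big|\{i\in S^1:\ell_t^+(z^y_{t,\sigma}(i),y^*(i))>0\}\big|,\qquad D(y,y')=\sum_{i:\,y(i)\ne y'(i)}u_{y(i)y'(i)} .$$

Thus $F$ measures whether training on $y$ reproduces $y$, and $V$ is an error on revealed labels. The lower level returns a minimizer $\hat y_\nu$ of

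$$J(y)=F(y)+4V(y)+\max_{y'}\Big\{G(y,y')-4V(y')-\tfrac14D(y,y')\Big\}, \tag{4}$$

where $y$ and $y'$ range over the labelings that are correct on $S^1$.

**Upper level.** Output the $\hat y_\nu$ with the smallest balanced error on $S_1^2,\dots,S^2_K$. We call the whole procedure **Algorithm 2**.

### 3.4 Theoretical analysis

The price of the boundary between $k$ and $j$, and the resulting bound for class $k$, are

$$\beta_{kj}=\min_A\left\{|C_k\setminus A|+|C_j\cap A|+\frac{c(A)}{\max(\rho_j,\rho_k)}\right\},\qquad\varepsilon_k=\frac1{n_k}\sum_{j\ne k}\beta_{kj}.$$

The quantity $\beta_{kj}$ is the usual Occam bound for the two-class problem, as it would be if all other classes were removed and both classes were labeled at the higher rate.

**Theorem 3.1 (class-by-class guarantee).** *For every data set and cost function, Algorithm 1 satisfies the following with probability at least $1-2\delta$.*

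*(a) If $\varepsilon_k\le1/36$ for all $k$, then $\mathrm{err}_k\le36\varepsilon_k$ for all $k$. In particular, $\max_k\mathrm{err}_k\le36\max_k\varepsilon_k$ with no condition.*

*(b) For $k\in R\subseteq[K]$, define $\varepsilon_k(R)$ like $\varepsilon_k$, but with each term $j\notin R$ multiplied by $\max(1,\rho_j/\rho_k)$. Every $R$ with $\max_{k\in R}\varepsilon_k(R)\le1/36$ satisfies $\mathrm{err}_k\le36\varepsilon_k(R)$ for all $k\in R$.*

The bound for class $k$ contains no boundary between two other classes. Part (b) covers data sets in which some classes cannot be learned. Such classes stop lending their rate to the others.

For the wrapper, train $\mathcal A$ on $\min(m,n_l)$ uniformly random, correctly labeled points from every class $l$. Let $\alpha_{kj}(m)$ be the expected fraction of class $k$ on which $z_j\ge z_k$. These are the pairwise learning curves of $\mathcal A$ on balanced labels.

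**Theorem 3.2 (any base learner).** *For every data set with even $N_k$ and every base learner, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{err}\le\frac{320}K\sum_k\sum_{j\ne k}\max\Big(1,\frac{n_k}{n_j}\Big)\,\alpha_{kj}(m_{jk})+\frac{192+4\ln(2+\log_2n)}{N_{\min}},$$

*where the integers $m_{jk}\ge\lfloor N_{jk}/L\rfloor$ depend only on the counts $N_l$ and $n_l$.*

No capacity or stability condition is placed on $\mathcal A$. The sample size $m_{jk}$ can be far larger than the number of labels that class $k$ actually has.

To state optimality, fix integers $d_{jk}=d_{kj}\ge1$ and known families $\mathcal F_{jk}$ of VC dimension at most $d_{jk}$. A data set is *separable* if, for every pair, some member of $\mathcal F_{jk}$ contains one of the two classes and avoids the other. Put

$$\Phi=\frac1K\sum_{j<k}\frac{d_{jk}}{N_{jk}},\qquad\Theta=\max_k\sum_{j\ne k}\frac{d_{jk}}{N_{jk}} .$$

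**Theorem 3.3 (minimax rate).** *There are absolute constants $c_0,C_0>0$ with the following properties.*

*(a) If $\Theta\le c_0/\ln n$, then Algorithm 1 with cost (2) and $\delta=1/n$ has $\mathbb E\,\mathrm{err}\le C_0\Phi\ln n$ on every separable data set.*

*(b) Fix any counts with $\Theta\le1$ and all $\rho_k\le1/4$. There are families $\mathcal F_{jk}$ such that every learner has $\mathbb E\,\mathrm{err}\ge\Phi/16$ on some separable data set with these counts. This holds even if the learner knows every $M_k$.*

*(c) For learners that build a classifier from the labeled points alone, (b) holds with $\min(N_j,N_k)$ in place of $N_{jk}$ in both $\Phi$ and $\Theta$.*

The proofs are in Appendices B–D.

## 4 Consequences

### 4.1 Results for the standard setups

The first two statements below concern separable problems with $\Theta\le c_0/\ln n$, $\Theta\le1$ and all $\rho_k\le1/4$. In this regime, knowing the unlabeled class distribution improves the minimax error by at most a logarithmic factor.

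**Results under matched distributions.** If $M_k$ is proportional to $N_k$, then $N_{jk}=\min(N_j,N_k)$. However large the unlabeled set is, every boundary is limited by its rarer class.

**Results under uniform and reversed distributions.** Suppose $N_j\ge N_k$ and $M_j\le M_k$, as in both mismatched setups of Wang et al. (2023). Then

$$N_{jk}\ge N_j\min\Big(1,\frac{n_k}{n_j}\Big)\ge\frac{N_jM_k}{N_j+M_k}\ge\frac12\min(N_j,M_k).$$

The number of tail labels does not appear. The gain is largest when the difficult boundaries join a head class to a tail class. A difficult boundary between two tail classes still needs labels from one of them.

**Results for general learning curves.** Let the classes have equal size, and suppose $\alpha_{kj}(m)\le(d_{jk}/m)^a$ for some $a\in(0,1]$ and all $m\ge1$. Theorem 3.2 gives

$$\mathbb E\,\mathrm{err}=\tilde O\bigg(\frac1K\sum_{j<k}\Big(\frac{d_{jk}}{\max(N_j,N_k)}\Big)^a+\frac1{N_{\min}}\bigg).$$

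Undersampling to a balanced labeled set gives the same sum with $N_{\min}$ in every denominator.

### 4.2 Discussion

**Can the smallness condition in Theorem 3.1 be dropped?** No. Take $n$ distinct points, $K=2$ and $N_1=N_2=1$. A fair coin decides which class consists of one uniformly random point. The observations are independent of the coin, so every learner mislabels on average at least $(n-2)/2$ points of the large class. Yet singletons have VC dimension one and the small class has rate one, so the large class has $\varepsilon_k=O(\ln(n/\delta)/n)$.

**Can the rate be reached efficiently?** In the separable case it can, given an oracle for cost-sensitive risk minimization.

**Proposition 4.1.** *Let $\mathcal H$ be a set of labelings containing $y^*$. Suppose that for every $h\in\mathcal H$ and $j\ne k$, some set of cost at most $c_{jk}$ contains $C_j(h)$ and avoids $C_k(h)$, where $c_{jk}=c_{kj}$ are known integers. Suppose also that*

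$$\bar\varepsilon_k:=\sum_{j\ne k}\frac{c_{jk}}{n_k\max(\rho_j,\rho_k)}\le\frac14\qquad\text{for all }k.$$

*Assume an oracle that minimizes $\sum_iw(i,h(i))$ over $\mathcal H$ for rational $w$. Then a polynomial-time algorithm finds, with probability at least $1-\delta$, a distribution on $\mathcal H$ whose mean error on every class $k$ is at most $4\bar\varepsilon_k$.*

**Can a wrapper be both efficient and model-agnostic?** Not with the guarantee of Theorem 3.2, if learning parity with noise (LPN) is hard. We use the following form over a fixed prime field $\mathbb F_q$ (cf. Ishai et al., 2009). Let $s\in\mathbb F_q^d$ be uniform. A noisy sample $(a,b)$ has $a$ uniform, and $b$ equals $\langle a,s\rangle$ with probability $1/2$ and is uniform otherwise. The assumption is that no polynomial-time algorithm distinguishes such samples from uniform ones with constant advantage.

**Proposition 4.2.** *Assume LPN over $\mathbb F_q$ for some sufficiently large prime $q$. There is a polynomial-time base learner for which no polynomial-time algorithm satisfies the bound of Theorem 3.2, even for $K=2$.*

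Both propositions are proved in Appendix E.

**What is not covered?** Our bounds multiply the overlap between classes by a constant, and by class-size ratios when the sizes differ. They are not excess-risk bounds, and we have not optimized the constants. We make no claim about the gradient algorithm of L2AC itself.

## 5 Conclusion

When labels are revealed uniformly within each class, unlabeled data let a class borrow the labeling rate of the classes it borders. Up to the losses stated above, this holds for any number of classes and any base learner, without knowledge of the unlabeled class distribution. For separable problems with small errors and labeling rates at most $1/4$, the effective counts $N_{jk}$ determine the minimax error within a logarithm. It remains open which practical model families admit this rate in polynomial time without an oracle.

## Appendix A. A sampling inequality

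Draw independent uniform subsets of fixed sizes from disjoint finite sets. Let $Z$ be the sum of fixed weights $a_i\in[0,1]$ over the drawn elements, and let $\mu=\mathbb EZ$.

By Hoeffding (1963, Theorem 4), a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. Since $e^{\lambda a}\le1+(e^\lambda-1)a$ for $a\in[0,1]$, we get $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mu)$ for every real $\lambda$. Taking $\lambda=-1$ and $\lambda=1$ gives

$$\mathbb E\,e^{\mu/2-Z}\le1,\qquad\mathbb E\,e^{Z-2\mu}\le1. \tag{5}$$

Now take finitely many such sums $Z_p$, with means $\mu_p$, and constants $c_p$. Bounding a maximum by a log-sum-exp and applying Jensen's inequality gives

$$\mathbb E\max_p\{\mu_p/2-Z_p-c_p\}\le\ln\sum_pe^{-c_p}. \tag{6}$$

## Appendix B. Proof of Theorem 3.1

In the next three lemmas, $(y,R)$ and $(y',R')$ are any two explanations. Within these lemmas only, unprimed symbols refer to the first and primed symbols to the second.

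**Lemma B.1.** *Let $j\ne k$ and $t\ge1$.*

*(i) If $k\in R$ and $r_{kj}\le t\rho'_j$, then $|C_k\cap C'_j|\le2t\,b_{kj}$.*

*(ii) If $k\in R'$ and $r'_{kj}\le t\rho_k$, then $|C_k\cap C'_j|\le2t\,b'_{kj}$.*

*Proof.* For every $A$,

$$|C_k\cap C_j'|\le|C_k\setminus A|+|C'_j\cap A|.$$

For (i), let $A$ attain $b_{kj}$. The first term on the right is part of $b_{kj}$. Since $y'$ is plausible, the second is at most

$$\frac{2(|S_j\cap A|+c(A))}{\rho_j'}\le\frac{2t(|S_j\cap A|+c(A))}{r_{kj}}.$$

For (ii), let $A$ attain $b'_{kj}$. Now the second term is part of $b'_{kj}$. Plausibility of $y$, applied to the complement of $A$, bounds the first by $2t(|S_k\setminus A|+c(A))/r'_{kj}$. ∎

The next lemma is the reason that the class sizes need not be known.

**Lemma B.2.** *If $k\in R\cap R'$, then $1/2\le\rho_k/\rho_k'\le2$.*

*Proof.* Call a class in $R\cap R'$ *bad* if it violates the claim. Suppose bad classes exist, and choose a bad $k$ with the largest $\max(\rho_k,\rho_k')$. By symmetry assume $\rho_k'=t\rho_k$ with $t>2$, so that $n_k=tn_k'$. Consider any $j\ne k$.

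If $r'_{kj}=\rho'_k$, then Lemma B.1(ii) gives $|C_k\cap C_j'|\le2tb'_{kj}$.

Otherwise $j\in R'$ and $\rho_j'>\rho'_k>\rho_k$. If also $j\in R$, then $j$ is not bad, by the choice of $k$, and so $\rho_j\le2\rho_j'$. Whether or not $j\in R$, we obtain $r_{kj}\le2\rho_j'$. Lemma B.1(i) then gives $|C_k\cap C'_j|\le4b_{kj}$.

Summing over $j$ yields the contradiction

$$\frac{n_k}2<n_k-n_k'\le|C_k\setminus C_k'|\le2tB_k'+4B_k\le\frac{2tn'_k+4n_k}{12}=\frac{n_k}2.\qquad∎$$

**Lemma B.3.** *If $k\in R\cap R'$, then $|C_k\setminus C_k'|\le4B_k+4B_k'$.*

*Proof.* Fix $j\ne k$. If $r'_{kj}=\rho'_k$, then $r'_{kj}\le2\rho_k$ by Lemma B.2. Lemma B.1(ii) gives $|C_k\cap C_j'|\le4b'_{kj}$.

Otherwise $j\in R'$ and $\rho_j'>\rho_k'\ge\rho_k/2$. If $j\in R$, Lemma B.2 also gives $\rho'_j\ge\rho_j/2$. Hence $r_{kj}\le2\rho_j'$, and Lemma B.1(i) gives $|C_k\cap C_j'|\le4b_{kj}$. Sum over $j$. ∎

**Proof of the theorem.** Part (a) is the case $R=[K]$ of (b), together with the trivial bound $\mathrm{err}_k\le1$. We prove (b).

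Apply (5), Markov's inequality and a union bound over $k$ and $A$. With probability at least $1-2\delta$, the labeling $y^*$ is plausible and

$$|S_k\cap A|\le2\rho_k|C_k\cap A|+c(A)\qquad\text{for all }k\text{ and }A.$$

We work on this event. Let $R$ satisfy the hypothesis, and take $k\in R$ and $j\ne k$. Let $A$ attain $\beta_{kj}$, and put $e=|C_k\setminus A|+|C_j\cap A|$ and $\bar\rho=\max(\rho_j,\rho_k)$. Since $r_{kj}(y^*,R)\le\bar\rho$,

$$b_{kj}(y^*,R)\le e+\frac{2\bar\rho e+3c(A)}{r_{kj}(y^*,R)}\le\frac{3\bar\rho}{r_{kj}(y^*,R)}\,\beta_{kj}.$$

Therefore $B_k^*:=B_k(y^*,R)\le3n_k\varepsilon_k(R)\le n_k/12$, and $(y^*,R)$ is an explanation. In particular, every $k\in R$ makes a claim, and $B_k(y^k,R^k)\le B^*_k$.

A point of $C_k$ can be mislabeled in two ways. First, it may lie outside $\hat C_k$. By Lemma B.3, there are at most $8B_k^*$ such points.

Second, it may lie in $\hat C_k\cap\hat C_j$ for some $j\ne k$ with $\hat\rho_j\ge\hat\rho_k$. If $j\in R^k$, then $j\in R^k\cap R^j$, and Lemma B.2 gives $\rho_j(y^k)\le2\hat\rho_j$. So $r_{kj}(y^k,R^k)\le2\hat\rho_j$ whether or not $j\in R^k$. Lemma B.1(i) yields

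$$|\hat C_k\cap\hat C_j|\le4b_{kj}(y^k,R^k).$$

These terms sum to at most $4B^*_k$. Altogether, $n_k\,\mathrm{err}_k\le12B_k^*\le36n_k\varepsilon_k(R)$. ∎

## Appendix C. Proof of Theorem 3.2

Until Step 5, fix the correct guess $\nu$, defined by $n_k\le\nu_k<2n_k$ for all $k$.

For $j\succ k$, the number $\min(\nu_j,\nu_k)N_j/\nu_j$ exceeds $N_{jk}/2$ and lies between $N_{\min}$ and $\max_lN_l$. Hence there are at most $\Lambda$ distinct levels, and

$$t_{jk}>\frac{N_{jk}}4,\qquad\sum_t\frac1t\le\frac4{N_{\min}},\qquad\frac1{2\min(n_j,n_k)}\le u_{jk}\le\frac2{\min(n_j,n_k)}. \tag{7}$$

Set $m_{jk}=\lfloor4t_{jk}/L\rfloor$, which is at least $\lfloor N_{jk}/L\rfloor$.

**Step 1: two labelings with small $J$ are close.** Suppose $y(i)=j\succ k=y'(i)$. Put $t=t_{jk}$ and $z=z^{y'}_{t,\sigma}(i)$. If $z_k\ge z_j$, then $\ell^+_t(z,j)=u_{jk}$. Otherwise $\ell_t(z,k)\ge u_{jk}$.

So point $i$ contributes at least $u_{jk}$ to $G(y,y')+F(y')$. The case $y'(i)\succ y(i)$ is symmetric. Therefore

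$$D(y,y')\le G(y,y')+G(y',y)+F(y)+F(y').$$

Insert $y'$ in the maximum defining $J(y)$, and $y$ in the maximum defining $J(y')$. The $V$ terms cancel, leaving $J(y)+J(y')\ge D(y,y')/2$. Since $J(\hat y_\nu)\le J(y^*)$,

$$D(\hat y_\nu,y^*)\le4J(y^*). \tag{8}$$

**Step 2: close labelings give close training sets.** Let $C\ne\emptyset$ and $C'$ be subsets of $[n]$. Let $T$, $T'$ and $U$ consist of the first $m$ elements under $\sigma$ of $C$, $C'$ and $C\cup C'$, or of all elements if there are fewer.

Then $U\cap C\cap C'\subseteq T\cap T'$ and $|T|,|T'|\le|U|$. So $|T\triangle T'|\le2|U\cap(C\triangle C')|$, which has expectation at most $2m|C\triangle C'|/|C|$.

For training sets $T=(T_1,\dots,T_K)$, write $d(T,T')=\sum_k|T_k\triangle T_k'|$. Let $T^y_{t,\sigma}$ be the training set that produces $z^y_{t,\sigma}$. A point on which $y$ and $y^*$ differ contributes $1/n_{y^*(i)}+1/n_{y(i)}\le4u_{y^*(i)y(i)}$ to the sum below, by (7). Hence

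$$\mathbb E_\sigma\,d(T^y_{t,\sigma},T^{y^*}_{t,\sigma})\le\frac{8t}L\sum_k\frac{|C_k\triangle C_k(y)|}{n_k}\le\frac{32t}L\,D(y^*,y). \tag{9}$$

**Step 3: a localized deviation bound.** Fix $t$ and $\sigma$. For any training set $T$, define

$$E_T=\{i:\ell_t^+(\mathcal A(T)(i),y^*(i))>0\},\qquad g_T=\sum_j\frac{N_j}{\nu_j}|C_j\cap E_T|,\qquad Z_T=|S^1\cap E_T|.$$

The set $E_T$ does not depend on which labels are revealed. A point of class $j$ lies in $S^1$ with probability $N_j/(2n_j)$, so $\mathbb EZ_T\le g_T\le2\,\mathbb EZ_T$.

At most $(nK)^s$ training sets lie at distance $s$ from $T^{y^*}_{t,\sigma}$, and $\sum_{s\ge0}(nK)^se^{-\kappa s}=2$. By (6), the variable

$$\xi_{t,\sigma}=\max_T\big\{g_T/4-Z_T-\kappa\,d(T,T^{y^*}_{t,\sigma})\big\}$$

has expectation at most $\ln2$ over $S^1$.

Every nonzero value of $\ell_t^+(\cdot,j)$ equals $N_j/(\nu_jt)$. Thus

$$G(y^*,y)=\sum_t\frac1t\,\mathbb E_\sigma\, g_{T^y_{t,\sigma}},\qquad V(y)=\sum_t\frac1t\,\mathbb E_\sigma Z_{T^y_{t,\sigma}}.$$

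Put $\Xi=4\sum_t\mathbb E_\sigma\xi_{t,\sigma}/t$. By (9), simultaneously for all $y$,

$$G(y^*,y)\le4V(y)+\frac{128\kappa\Lambda}L\,D(y^*,y)+\Xi=4V(y)+\tfrac14D(y^*,y)+\Xi. \tag{10}$$

By (7), $\mathbb E\,\Xi\le16\ln2/N_{\min}\le12/N_{\min}$.

**Step 4: the lower level.** Inequality (10) gives $J(y^*)\le F(y^*)+4V(y^*)+\Xi$. Also $\mathbb EV(y^*)\le G(y^*,y^*)\le F(y^*)$. By (7) and (8),

$$K\,\mathbb E\,\mathrm{err}(\hat y_\nu)\le2\,\mathbb ED(\hat y_\nu,y^*)\le40F(y^*)+96/N_{\min}.$$

Bounding the maximum in $\ell_t$ by a sum gives

$$F(y^*)\le\sum_k\sum_{j\ne k}u_{jk}n_k\,\alpha_{kj}(m_{jk})\le2\sum_k\sum_{j\ne k}\max(1,n_k/n_j)\,\alpha_{kj}(m_{jk}).$$

**Step 5: the upper level.** Condition on $S^1$. This fixes all the candidates $\hat y_\omega$, $\omega\in\Omega$. Let $\hat p_\omega$ be the balanced error of $\hat y_\omega$ on the second halves, and let $p_\omega$ be its conditional mean.

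The set $S_k^2$ is uniform in $C_k\setminus S_k^1$. This set has at least $n_k/2$ elements and contains all the errors on class $k$. Hence $\mathrm{err}(\hat y_\omega)\le p_\omega\le2\,\mathrm{err}(\hat y_\omega)$.

The variable $KN_{\min}\hat p_\omega/2$ is a sample sum with weights in $[0,1]$. By (6),

$$\mathbb E\max_\omega\{p_\omega-2\hat p_\omega\}\le\frac{4\ln|\Omega|}{KN_{\min}}\le\frac{4\ln(2+\log_2n)}{N_{\min}} .$$

The selected $\omega$ has $\hat p_\omega\le\hat p_\nu$. Its conditional expected error is therefore at most

$$4\,\mathrm{err}(\hat y_\nu)+\frac{4\ln(2+\log_2n)}{N_{\min}}.$$

Step 4 and $K\ge2$ complete the proof. ∎

## Appendix D. Proof of Theorem 3.3

**Upper bound.** There are fewer than $K^2\le n^2$ families, so (2) gives each pair an error-free separator of cost $O(d_{jk}\ln n)$. Since $n_k\max(\rho_j,\rho_k)\ge N_{jk}$,

$$\varepsilon_k=O(\ln n)\sum_{j\ne k}\frac{d_{jk}}{N_{jk}}.$$

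For small enough $c_0$, Theorem 3.1(a) applies and gives $\mathbb E\,\mathrm{err}=O(\Phi\ln n)+2/n$. The last term is absorbed because $\Phi\ge1/(2n)$.

**Parameters for the lower bounds.** For a pair $\{j,k\}$, let $\theta=1/N_{jk}$ in case (b) and $\theta=1/\min(N_j,N_k)$ in case (c). We name its two classes $s$ and $b$, and choose positive integers $z_s,z_b,t$ such that

$$z_s\rho_s\le\frac14,\qquad z_b\rho_b\le\frac14,\qquad\frac\theta8\le\frac{z_s}{n_s}\le\frac{tz_b}{n_b}\le\frac\theta2. \tag{11}$$

- In case (b), take $n_s\le n_b$ and $z_s=z_b=\lfloor1/(4\max(\rho_j,\rho_k))\rfloor$.
- In case (c), take $N_s\le N_b$ and $z_l=\lfloor1/(4\rho_l)\rfloor$ for $l\in\{s,b\}$.

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, both choices give $z_s/n_s\in[\theta/8,\theta/4]$ and $z_b/n_b\le\theta/4$. The least $t$ with $tz_b/n_b\ge z_s/n_s$ then satisfies (11).

**Construction.** Each pair receives $d_{jk}$ groups of $t+1$ sites, where all sites are distinct feature values. Independently in each group, one uniformly random *special* site holds $z_s$ points of class $s$. Each of the other $t$ sites holds $z_b$ points of class $b$.

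By (11) and $\Theta\le1$, this uses at most half of each class. The remaining points of each class sit at a private site. In case (b) we have $z_s=z_b$, so the list of points is fixed and only the labels are random.

Let each member of $\mathcal F_{jk}$ consist of the private site of $s$, all sites of the other pairs that involve $s$, and exactly one site from each of the pair's own groups. A shattered set can contain only sites from the pair's own groups, and at most one from each. So the VC dimension is at most $d_{jk}$. Choosing the special sites separates $s$ from $b$.

**The error in one group.** Let $u$ be the special site, and let $v$ be uniform among the other $t$ sites. Let $\mathcal E$ be the event that neither holds a labeled point. By (11), $\Pr(\mathcal E)\ge1/2$.

Fix the special sites of the other groups. An observation with no labels at two given sites has the same probability whichever of the two is special. In case (b), this holds because all labeled sets consistent with the labeling are equally likely. In case (c), it holds because sites without labels contribute a factor of one to the hypergeometric probabilities. So on $\mathcal E$, the joint law of the observation and $(u,v)$ is invariant under exchanging $u$ and $v$.

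Let $\varphi(w)$ be the fraction of points at site $w$ that the learner assigns to $s$. It is a function of the observation and the learner's coins. The expected contribution of the group to $\sum_k\mathrm{err}_k$ is at least

$$\frac{z_s}{n_s}\mathbb E[1-\varphi(u)]+\frac{tz_b}{n_b}\mathbb E\varphi(v)\ \ge\ \frac\theta8\,\mathbb E\big[(1-\varphi(u)+\varphi(v))\mathbf 1_{\mathcal E}\big]=\frac\theta8\Pr(\mathcal E)\ge\frac\theta{16}.$$

Sum over the groups and divide by $K$. Some data set in the support of the construction has at least the average error. ∎

## Appendix E. Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** Let $\mathcal V$ be the set of completions in $\mathcal H$. We look for a distribution $Q$ on $\mathcal V$ such that

$$N_k\,\mathbb E_{g\sim Q}|C_k(g)\cap C_j(h)|\le2c_{jk}\,\mathbb E_{g\sim Q}|C_k(g)|\qquad\text{for all }h\in\mathcal V,\ j\ne k. \tag{12}$$

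*Feasibility.* With probability at least $1-\delta$, the labeling $y^*$ is plausible. For $h\in\mathcal V$, a set that contains $C_j(h)$ and avoids $C_k(h)$ also avoids $S_k$. So (3) gives

$$|C_k\cap C_j(h)|\le2c_{jk}/\rho_k. \tag{13}$$

Thus the point mass at $y^*$ satisfies (12).

*Running time.* The constraints (12) are linear in the $nK$ marginals $\Pr_{g\sim Q}(g(i)=k)$. With large penalties on the labeled points, the oracle optimizes linear functions over $\mathcal V$. It can therefore also find a violated constraint in (12).

For rational polytopes whose vertices or defining inequalities have polynomial bit size, linear optimization and separation are polynomial-time equivalent. Either one suffices to find a feasible point and to decompose a point into vertices (Grötschel et al., 1988, Chapter 6). Apply this first to the convex hull of $\mathcal V$ and then to its intersection with (12). This finds the marginals of $Q$, and then $Q$ itself, in oracle polynomial time.

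*Error.* Put $f_{kj}=\mathbb E_Q|C_k\cap C_j(g)|$ and $\lambda_j=\mathbb E_Q|C_j(g)|/n_j$. By (13), $f_{kj}\le2c_{jk}/\rho_k$. By (12) with $h=y^*$ and the indices exchanged, $f_{kj}\le2c_{jk}\lambda_j/\rho_j$. Hence

$$f_{kj}\le\frac{2c_{jk}\max(1,\lambda_j)}{\max(\rho_j,\rho_k)} .$$

Summing over $k\ne j$ gives $\lambda_j\le1+2\bar\varepsilon_j\max(1,\lambda_j)$, so $\lambda_j\le2$. Summing over $j\ne k$ now bounds the mean error on class $k$ by $4\bar\varepsilon_k$. ∎

**Proof of Proposition 4.2.** Let class 1 be uniform on $\mathbb F_q^{d+1}$. Let class 2 consist of pairs $(a,\langle a,s\rangle)$ with $a$ uniform. Take $N_1=d^2$ and $N_2=r:=2\lfloor d/4\rfloor$. Take $d^3$ unlabeled points, at least a third of them from each class.

The base learner solves for $s$ from its class-2 examples and predicts class 2 exactly when $b=\langle a,s\rangle$. With $m\ge2d$ examples, it fails to find $s$ with probability at most $q^{-d}$. Its expected pairwise errors are thus at most $1/q+q^{-d}$.

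Here $N_{12}=\Omega(d^2)$ and $L=O(\ln^2d)$, so $m_{12}\ge2d$ for large $d$. The bound of Theorem 3.2 is $O(1/q)+o(1)$. By Section 3.1, a polynomial-time algorithm meeting it would give a polynomial-time classifier with expected balanced test error at most $1/3$, once $q$ and $d$ are large. We use this classifier to break LPN in dimension $d-r$.

Choose a uniform $s''\in\mathbb F_q^r$ and a uniform invertible $d\times d$ matrix $B$. Using a fresh uniform $a''\in\mathbb F_q^r$ each time, map each challenge sample $(a',b')$ to

$$\big(B(a',a''),\ b'+\langle a'',s''\rangle\big).$$

Use $d^3$ such samples as unlabeled data. Use uniform points as the labeled examples of class 1. Use the points $(Be_{d-r+i},s_i'')$, $1\le i\le r$, as those of class 2.

Suppose the challenge has a secret $s'$. Then the mapped samples are an equal mixture of the two classes for $s=B^{-\top}(s',s'')$, which is uniform and independent of $B$. The labeled examples of class 2 are within total variation distance $q^{r-d}$ of independent ones. With probability $1-o(1)$, each class makes up at least a third of the unlabeled set. The classifier's probability of predicting class 2 is therefore at least $1/6-o(1)$ higher on a fresh mapped sample than on a fresh uniform point.

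If the challenge is uniform, the two probabilities are equal. Comparing the two predictions distinguishes the cases with constant advantage, which contradicts the LPN assumption. ∎
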